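# A Short Proof of the Convergence Rate of De-Biased Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-Regularized Fisher's Linear Discriminant Analysis (CRLD) estimates a projection vector through the Graphical Lasso. Xiong et al. de-biased this vector and claimed the $\ell_2$ rate $\sqrt{p\log p/m}$ for $m$ samples in dimension $p$. As printed, the claim is false: the algorithm uses the total sample covariance where the analysis needs the within-class one. After this correction, we prove the rate from one trace inequality, one matrix identity and standard Gaussian sampling bounds. With a suitable penalty, it holds without sparsity or irrepresentability whenever $p=O(m\log p)$, and the logarithm disappears when $p=O(m)$. Explicit examples show that each term of our bound is needed.

## 1 Introduction

Fisher's Linear Discriminant Analysis (FLD) projects the data onto the product of a precision matrix and a difference of class means. In high dimensions the sample covariance is a poor matrix to invert, and CRLD [Witten and Tibshirani, 2009] uses the Graphical Lasso [Friedman et al., 2008] instead. The penalty introduces a bias, which the de-biased classifier DBLD of [Xiong et al., 2018] is designed to remove.

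The main result of that paper, its Theorem 2, states that for an appropriate penalty the DBLD vector has error $O_p(\sqrt{p\log p/m})$. The argument quotes an entrywise bound of [Janková and van de Geer, 2015], which rests on the primal-dual witness analysis of [Ravikumar et al., 2011] and requires an irrepresentability condition. We know of no shorter argument in the literature.

The statement needs three comments before it can be proved.

- **The estimator.** The printed algorithm is inconsistent for every penalty, already when $p=2$ (Example 1). We analyze the estimator to which the quoted bound refers. It differs from the printed one by a single term.
- **The rate.** We take it from Remark 2 of that paper. In our copy, its Eq. 12 reads $\sqrt{\log p/m}$, which is unattainable as $p$ grows (Example 2).
- **The data.** They are assumed both Gaussian and bounded, which is impossible. We treat each alternative. For bounded data the corrected theorem holds in full. For Gaussian data we prove it for $p=O(m\log p)$, which includes every regime where the claimed rate stays bounded. Beyond that range it fails at the customary penalty (Example 2).

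**Our Contributions.**

1. We give a short proof of the corrected theorem that quotes no error bound for the Graphical Lasso. It uses no support recovery, fixed-point theorem, Taylor expansion or localization.
2. We show that de-biasing squares the bias: where the bound for CRLD has a term $b$, the bound for DBLD has $b^2$.
3. We prove matching lower bounds on synthesized models.

**Notations.** We write $|v|_2$ for the Euclidean norm, and $\|A\|$, $\|A\|_F$, $\|A\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms. Limits are taken as $m\to\infty$. The dimension $p\ge2$, the population parameters and the non-random penalty $\lambda>0$ may depend on $m$. "W.h.p." means with probability tending to one, and $O_p$ denotes order in probability. We put

$$r=\sqrt{\frac{p\log p}{m}},\qquad \rho=\sqrt{\frac pm}+\frac pm .$$

Note that $\rho=O(r)$ exactly when $p=O(m\log p)$.

## 2 Preliminaries

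This section fixes the model and recalls CRLD.

### 2.1 FLD for Two Gaussian Classes

We observe independent samples $x_1,\dots,x_m$ with labels $\ell_i\in\{+,-\}$. As in the original proof, half come from $\mathcal N(\mu_+,\Sigma)$ and half from $\mathcal N(\mu_-,\Sigma)$. With $\Theta=\Sigma^{-1}$ and $\delta=\mu_+-\mu_-$, the optimal projection vector is $\beta^*=\Theta\delta$. From the sample class means $\bar\mu_\pm$ we form

$$\bar\delta=\bar\mu_+-\bar\mu_-,\qquad S=\frac1m\sum_{i=1}^m(x_i-\bar\mu_{\ell_i})(x_i-\bar\mu_{\ell_i})^T .$$

The sampling errors are $\xi=\bar\delta-\delta$ and $E=S-\Sigma$. We write $D$ for the diagonal part of $S$.

### 2.2 CRLD and the Graphical Lasso

The CRLD vector is $\hat\beta^G=\hat\Theta\bar\delta$, where

$$\hat\Theta=\arg\min_{M\succ0}\Big(\operatorname{tr}(SM)-\log\det M+\lambda\sum_{i\ne j}|M_{ij}|\Big).$$

The minimizer exists and is unique when $S$ has a positive diagonal [Ravikumar et al., 2011]. Its first-order condition is

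$$\hat\Theta^{-1}=S+\lambda Z,\qquad Z_{ii}=0,\qquad |Z_{ij}|\le1\ \text{ and }\ Z_{ij}\hat\Theta_{ij}=|\hat\Theta_{ij}|\ \text{ for } i\neq j. \tag{1}$$

We write $\Delta=\hat\Theta-\Theta$.

## 3 The Estimator and Its Analysis

We first correct the estimator, then record the sampling bounds, and finally derive the rates of CRLD and DBLD.

### 3.1 DBLD with the Within-Class Covariance

By Eq. 14 of [Xiong et al., 2018], their Algorithm 1 returns

$$\hat\beta^{\rm old}=\hat\beta^G+\hat\Theta(\bar\delta-S_{\rm tot}\hat\beta^G),$$

where $S_{\rm tot}=S+\frac14\bar\delta\bar\delta^T$ is the sample covariance about the grand mean. Their proof treats $S_{\rm tot}$ as the matrix given to the Graphical Lasso, but that matrix is $S$. We therefore define

$$\hat\beta^D=\hat\beta^G+\hat\Theta(\bar\delta-S\hat\beta^G)=T\bar\delta,\qquad T=2\hat\Theta-\hat\Theta S\hat\Theta. \tag{2}$$

Here $T$ is the de-sparsified Graphical Lasso of [Janková and van de Geer, 2015]. The correction costs $O(p)$ extra operations, since

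$$\hat\beta^D=\hat\beta^{\rm old}+\tfrac14(\bar\delta^T\hat\beta^G)\,\hat\beta^G. \tag{3}$$

### 3.2 Assumptions and Sampling Bounds

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/K,K]$ for a constant $K\ge1$.

**Assumption 2.** We have $|\delta|_2\le2B$ for a constant $B$, and $\log p=o(m)$.

The condition $\log p=o(m)$ is automatic when $p=O(m\log p)$.

We use two textbook facts, with $n=m-2$. First, $\xi\sim\mathcal N(0,4\Sigma/m)$ is independent of $S$, and $mS$ is distributed as $\Sigma^{1/2}Y^TY\Sigma^{1/2}$ for an $n\times p$ matrix $Y$ with independent standard normal entries. Second, for such a matrix of size $n\times q$ and any $t>0$, with probability at least $1-2e^{-t^2/2}$,

$$\big|\,|Yv|_2/\sqrt n-1\big|\le\tau:=(\sqrt q+t)/\sqrt n\quad\text{for all unit vectors } v$$

[Davidson and Szarek, 2001, Theorem II.13]. So, with that probability, a given $q\times q$ principal submatrix of $E$ has norm at most $K(2\tau+\tau^2+2/m)$. We obtain

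$$\|E\|=O_p(\rho), \tag{4}$$

$$\|S^{-1}\|\le5K\ \text{ w.h.p., if } p\le m/4, \tag{5}$$

$$\|E\|_{\max}\le5K\sqrt{\log p/m}\ \text{ w.h.p., if } p\to\infty. \tag{6}$$

For (4), take $q=p$ and $t$ a large constant. For (5), take $q=p$ and $t=m^{1/4}$, so that $\tau\le\frac12+o(1)$. For (6), take $q=2$ and $t=\sqrt{6\log p}$, with a union bound over pairs of coordinates.

### 3.3 Convergence Analysis

Call a matrix $A\succ0$ *feasible* if $A^{-1}$ has the same diagonal as $S$ and $\|A^{-1}-S\|_{\max}\le\lambda$. All we need to know about the Graphical Lasso is that it lies close to every sparse feasible matrix.

**Lemma 1.** *Let $A$ be feasible, with at most $N$ non-zero off-diagonal entries. If $4\lambda\sqrt N\|A\|\le1$, then $\|\hat\Theta-A\|_F\le4\lambda\sqrt N\|A\|^2$.*

**Proof.** Put $H=\hat\Theta-A$ and $G=A^{-1}-\hat\Theta^{-1}=A^{-1}H\hat\Theta^{-1}$. By (1), $G=(A^{-1}-S)-\lambda Z$, so $G$ has zero diagonal and $\|G\|_{\max}\le2\lambda$. Wherever $A_{ij}=0$,

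$$G_{ij}H_{ij}=(A^{-1}-S)_{ij}\hat\Theta_{ij}-\lambda|\hat\Theta_{ij}|\le0 .$$

Cauchy–Schwarz on the remaining off-diagonal entries gives

$$\frac{\|H\|_F^2}{\|A\|\,\|\hat\Theta\|}\le\|A^{-1/2}H\hat\Theta^{-1/2}\|_F^2=\operatorname{tr}(GH)\le2\lambda\sqrt N\,\|H\|_F .$$

Since $\|\hat\Theta\|\le\|A\|+\|H\|_F$, we get $\|H\|_F\le2\lambda\sqrt N\|A\|^2+\frac12\|H\|_F$. ∎

Let $s$ be the number of non-zero off-diagonal entries of $\Theta$, and let $\lambda_0=10K^3\sqrt{\log p/m}$. We consider three settings, each with a bias level $b$.

| Setting | Dimension | Penalty | Bias level $b$ |
|---|---|---|---|
| (a) | $p\le m/4$ | $\lambda>0$ | $\lambda p$ |
| (b) | $p>m/4$ | $\lambda\ge2K$ | $0$ |
| (c) | $p\to\infty$ | $\lambda\ge\lambda_0$ | $\lambda\sqrt s$ |

Settings (a) and (b) suffice for the existence of an appropriate penalty. Setting (c) covers the customary penalty of order $\sqrt{\log p/m}$.

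**Theorem 1 (CRLD).** *Under Assumptions 1 and 2, in any of the three settings with $b\le1/(20K)$,*

$$\|\Delta\|=O_p\big(b+\min\{1,\sqrt{p/m}\}\big),\qquad |\hat\beta^G-\beta^*|_2=O_p\big(\sqrt{p/m}+b\big).$$

**Proof.** It is enough to find a matrix $A$ that is w.h.p. feasible with $\|A\|\le5K$ and $\lambda\sqrt N\le b$, and that satisfies $\|A-\Theta\|=O_p(\min\{1,\sqrt{p/m}\})$. Lemma 1 then gives the first claim. The second follows from $\hat\beta^G-\beta^*=\Delta\delta+\hat\Theta\xi$ and $\mathbb E|\xi|_2^2\le4Kp/m$.

(a) Take $A=S^{-1}$, and use (4), (5) and $A-\Theta=-AE\Theta$.

(b) Take $A=D^{-1}$. By (6), w.h.p. $\|S\|_{\max}\le2K\le\lambda$ and $\|A\|\le2K$. Also $\|A-\Theta\|\le3K$, which suffices since $p>m/4$.

(c) Take $A=R^{-1}\Theta R^{-1}$, where $R$ is diagonal with $R_{ii}=\sqrt{S_{ii}/\Sigma_{ii}}$. Then $A$ has the same zeros as $\Theta$, and $A^{-1}=R\Sigma R$ has the same diagonal as $S$. Let $\varepsilon=\|E\|_{\max}$. The product $R_{ii}R_{jj}$ lies between $R_{ii}^2$ and $R_{jj}^2$, hence within $K\varepsilon$ of $1$. By (6), w.h.p.

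$$\|A^{-1}-S\|_{\max}\le(K^2+1)\varepsilon\le\lambda_0 .$$

Finally, $\|R-I\|\le K\varepsilon$ gives $\|A-\Theta\|=O_p(\sqrt{\log p/m})=o_p(1)$. ∎

**Theorem 2 (DBLD).** *Under the hypotheses of Theorem 1,*

$$|\hat\beta^D-\beta^*|_2=O_p(\rho+b^2). \tag{7}$$

*In particular, take $\lambda=(p/m)^{1/4}/(20Kp)$ if $p\le m/4$, and $\lambda=2K$ otherwise. Then Assumptions 1 and 2 alone give the error $O_p(\rho)$. Hence, whenever $p=O(m\log p)$,*

$$|\hat\beta^D-\beta^*|_2=O_p\left(\sqrt{\frac{p\log p}{m}}\right).$$

**Proof.** Since $\Delta\Sigma\Delta=\hat\Theta\Sigma\hat\Theta-2\hat\Theta+\Theta$, we have $T=\Theta-\Delta\Sigma\Delta-\hat\Theta E\hat\Theta$. Thus

$$\hat\beta^D-\beta^*=-\Delta\Sigma\Delta\,\delta-\hat\Theta E\hat\Theta\,\delta+T\xi .$$

Theorem 1 gives $\|\hat\Theta\|=O_p(1)$, so the middle term is $O_p(\rho)$ by (4). As $S$ has rank at most $\min\{p,m\}$,

$$\|T\|_F\le2\sqrt p\,\|\hat\Theta\|+\sqrt{\min\{p,m\}}\,\|\hat\Theta\|^2(K+\|E\|)=O_p(\sqrt m\,\rho).$$

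By independence, $\mathbb E[\,|T\xi|_2^2\mid S\,]\le4K\|T\|_F^2/m$, so the last term is also $O_p(\rho)$. Therefore, in Euclidean norm,

$$\hat\beta^D-\beta^*=-\Delta\Sigma\Delta\,\delta+O_p(\rho). \tag{8}$$

By Theorem 1, $|\Delta\Sigma\Delta\delta|_2\le2BK\|\Delta\|^2=O_p(b^2+p/m)$, which proves (7).

For the stated penalty, split the sequence according to whether $p\le m/4$. Setting (a) or (b) applies, with $b\le1/(20K)$ and $b^2\le\sqrt{p/m}$. ∎

**Remark 1 (The customary penalty).** The explicit penalties above keep $\hat\Theta$ close to $S^{-1}$ or make it diagonal. Sparsity pays off in setting (c). Let $\lambda=C\sqrt{\log p/m}$ with a constant $C\ge10K^3$, and suppose $\lambda\sqrt s\le1/(20K)$. Then, even if $p>m$,

$$|\hat\beta^G-\beta^*|_2=O_p\Big(\sqrt{\frac pm}+\sqrt{\frac{s\log p}{m}}\Big),\qquad |\hat\beta^D-\beta^*|_2=O_p\Big(\rho+\frac{s\log p}{m}\Big).$$

For bounded $p$ these bounds follow from setting (a). If $r\to0$ and the average degree $s/p$ is $O(1/r)$, then $\lambda^2s=O(r)\to0$. The condition on $\lambda\sqrt s$ then holds, and DBLD attains the rate $r$.

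**Remark 2 (Bounded data).** Suppose we drop normality and keep the original assumption $|x_i|_2\le B$. Then $p/K\le\operatorname{tr}\Sigma\le B^2$, so $p$ is bounded. Chebyshev's inequality shows that $\|E\|$ and $|\xi|_2$ are $O_p(m^{-1/2})$, which gives (4) and (5). The proofs in setting (a) go through, with $|T\xi|_2\le\|T\|\,|\xi|_2$ in place of independence. The error of $\hat\beta^D$ is $O_p(m^{-1/2})$ for every $\lambda=O(m^{-1/4})$. This includes the customary penalty and gives both printed forms of the rate.

## 4 Synthesized Examples

The three models below justify the changes to the original statement and show that (7) is sharp. The proofs in Section 3 do not depend on them.

### 4.1 The Correction Is Necessary

**Example 1.** Let $p=2$, $\Sigma=I$ and $\delta=\beta^*=(2,0)^T$, and put $W=\hat\Theta^{-1}$. The entries $W_{12}$ and $\hat\Theta_{12}$ have opposite signs or both vanish, so (1) gives $|W_{12}|\le|S_{12}|$. Also $W_{ii}=S_{ii}$.

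By the law of large numbers, $\hat\Theta\to I$ in probability, however $\lambda$ is chosen. Hence $\hat\beta^G$ and $\hat\beta^D$ tend to $\delta$, and (3) gives

$$\hat\beta^{\rm old}\to\big(1-\tfrac14|\delta|_2^2\big)\delta=0\ne\beta^* .$$

The same holds for bounded data, with noise uniform on $\{-1,1\}^2$. If $|\delta|_2>2$, the limit points in the direction opposite to $\beta^*$.

### 4.2 The Term $\rho$ Is Necessary

**Example 2.** Let $\Sigma=I$, $\delta=0$, $p\to\infty$, $\log p=o(m)$ and $\lambda\ge\lambda_0$. By (6), $\|D-I\|=o_p(1)$ and $D^{-1}$ is feasible w.h.p. Lemma 1 with $N=0$ then gives $\hat\Theta=D^{-1}$, so $T=D^{-1}(2D-S)D^{-1}$. Moreover,

$$\|2D-S\|_F^2=\|S\|_F^2\ge\frac{(\operatorname{tr}S)^2}{\min\{p,m\}}\ge(1-o_p(1))\,\frac{m\rho^2}{4}.$$

Given $S$, the squared error $|T\xi|_2^2$ has mean $4\|T\|_F^2/m\ge(1-o_p(1))\rho^2$. It is a non-negative combination of independent $\chi^2_1$ variables, so its second moment is at most three times its squared mean. The Paley–Zygmund inequality yields

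$$\mathbb P\big(|\hat\beta^D-\beta^*|_2\ge\rho/2\big)\ge\tfrac1{12}-o(1).$$

For these penalties the rate $\sqrt{\log p/m}$ therefore fails, and so does the rate $r$ when $p/(m\log p)\to\infty$.

No other estimator attains $\sqrt{\log p/m}$ uniformly either. When $\Sigma=I$, the task is to estimate a Gaussian mean in a ball, whose classical minimax error has order $\sqrt{p/m}$ for $p\le m$.

### 4.3 The Terms $b$ and $b^2$ Are Necessary

**Example 3.** Let $p\to\infty$ and $\sqrt p\le k\le p$. Let $u$ have its first $k$ entries equal to $k^{-1/2}$ and the others zero. Take $\delta=u$ and $\Sigma=I+uu^T$, so that $K=2$, $\Theta=I-\frac12uu^T$ and $s=k(k-1)$. Suppose $\lambda\ge\lambda_0$ and $k\lambda\to0$. Then setting (c) applies, with $b\sim k\lambda$ and $\rho=o(b)$.

W.h.p. the matrix $A$ of setting (c) has all off-diagonal entries of its leading $k\times k$ block below $-1/(3k)$. By Lemma 1, at most $9k^2\|\hat\Theta-A\|_F^2=o_p(k^2)$ of the corresponding entries of $\hat\Theta$ are non-negative. At all the others $Z_{ij}=-1$, so $u^TZu=-(1+o_p(1))k$. Using $\Sigma u=2u$, (1) and (4),

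$$2u^T\hat\Theta^{-1}\Delta u=u^T(\Sigma-\hat\Theta^{-1})u=-u^TEu-\lambda u^TZu=(1+o_p(1))\,b .$$

Theorem 1 gives $\|\hat\Theta^{-1}\|\to2$ in probability, so $|\Delta u|_2\ge b/5$ w.h.p. Since $u^T\Delta\Sigma\Delta u\ge|\Delta u|_2^2$, the identity $\hat\beta^G-\beta^*=\Delta u+\hat\Theta\xi$ and (8) give

$$|\hat\beta^G-\beta^*|_2\ge b/5-O_p(\rho),\qquad|\hat\beta^D-\beta^*|_2\ge b^2/25-O_p(\rho).$$

Now take $k=p$ and $\lambda=\lambda_0$.

- If $m\asymp p^{5/2}$, then $r\to0$ but $b^2/r\to\infty$. So the customary penalty needs a sparsity restriction such as the one in Remark 1.
- If $m\asymp p^4$, the CRLD error has order $p^{-1}\sqrt{\log p}$, while the DBLD error is $O_p(p^{-3/2})$. So corrected de-biasing can strictly improve the rate, as Xiong et al. intended.

## 5 Related Work and Discussion

The idea of de-biasing CRLD and the target rate are due to [Xiong et al., 2018]. A companion paper studies misclassification rates [Xiong et al., 2019]. The idea descends from the de-biased Lasso [Zhang and Zhang, 2014; Javanmard and Montanari, 2014].

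The identity in the proof of Theorem 2 is a rearrangement of the decomposition of $T-\Theta$ in [Janková and van de Geer, 2015]. For $E=0$ it is the error-squaring property of the iteration of [Schulz, 1933]. Janková and van de Geer need entrywise control for confidence intervals, which brings in the Kronecker Hessian, the witness construction and the fixed-point argument of [Ravikumar et al., 2011]. For the projection vector, a crude spectral bound on $\Delta$ is enough, because it enters squared.

Lemma 1 is closest to the Frobenius bound of [Rothman et al., 2008], which is proved by a Taylor expansion on a small sphere. Pairing the first-order condition with the error is the symmetrized Bregman argument of [Huang and Zhang, 2012]. It was applied to the log-determinant loss, with localization, by [Sun et al., 2017], and a related stability estimate appears in [Lyu et al., 2026]. Our feasible matrices are the inverses of the dual feasible points of [Banerjee et al., 2008], adapted to an unpenalized diagonal. The rescaling in setting (c) is suggested by the correlation-based estimator of Rothman et al., although we rescale only the comparison matrix.

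What we add is the comparison with an arbitrary feasible matrix through the exact formula for $A^{-1}-\hat\Theta^{-1}$. It needs no localization and serves all three settings.

**Discussion and Future Work.** Expansion (8) uses only $\|\hat\Theta\|=O_p(1)$, so other spectral bounds can be inserted into it. For instance, under their irrepresentability and regularity conditions, Ravikumar et al. obtain $\|\Delta\|=O_p(d\lambda)$ at the customary penalty, where $d$ is the maximal degree. Whenever this bound holds with $d\lambda=O(1)$, (8) gives the error $O_p(\rho+d^2\lambda^2)$. We have not determined whether a penalty below $\lambda_0$ can achieve the diverging bound $r$ when $p\gg m\log p$.

## 6 Conclusion

The DBLD theorem fails for the printed algorithm. With the within-class covariance and an appropriate penalty, it holds for bounded data, and for Gaussian data throughout the range $p=O(m\log p)$. A trace inequality bounds the bias of the Graphical Lasso, and an exact identity shows that de-biasing squares it.

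## References

[Banerjee et al., 2008] O. Banerjee, L. El Ghaoui, and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *JMLR*, 9:485–516, 2008.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, pages 317–366, 2001.

[Friedman et al., 2008] J. Friedman, T. Hastie, and R. Tibshirani. Sparse inverse covariance estimation with the graphical lasso. *Biostatistics*, 9:432–441, 2008.

[Huang and Zhang, 2012] J. Huang and C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. *JMLR*, 13:1839–1864, 2012.

[Janková and van de Geer, 2015] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9:1205–1229, 2015.

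[Javanmard and Montanari, 2014] A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 15:2869–2909, 2014.

[Lyu et al., 2026] Z. Lyu, M. Kolar, and B. Aragam. Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822, 2026.

[Ravikumar et al., 2011] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

[Rothman et al., 2008] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

[Schulz, 1933] G. Schulz. Iterative Berechnung der reziproken Matrix. *ZAMM*, 13:57–59, 1933.

[Sun et al., 2017] Q. Sun, K. M. Tan, H. Liu, and T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158, 2017.

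[Witten and Tibshirani, 2009] D. M. Witten and R. Tibshirani. Covariance-regularized regression and classification for high dimensional problems. *JRSS B*, 71:615–636, 2009.

[Xiong et al., 2018] H. Xiong, W. Cheng, Y. Fu, W. Hu, J. Bian, and Z. Guo. De-biasing covariance-regularized discriminant analysis. In *IJCAI*, pages 2889–2897, 2018.

[Xiong et al., 2019] H. Xiong et al. DBSDA: Lowering the bound of misclassification rate for sparse linear discriminant analysis via model debiasing. *IEEE Transactions on Neural Networks and Learning Systems*, 30, 2019.

[Zhang and Zhang, 2014] C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 76:217–242, 2014.
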